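\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Nearly optimal linear convergence of the gradient method with long steps for non-convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to lower-order factors, the best linear rate that the gradient method with fixed step lengths can attain on functions that have curvature in $[\mu,L]$, $\mu\le0$, and satisfy the Polyak-\L ojasiewicz (P\L) inequality with constant $\mu_p$. We give explicit step lengths that reach relative accuracy $\varepsilon$ within
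$30\,\frac{L}{\mu_p}\big(\frac{|\mu|}{L+|\mu|}+\frac{\mu_p}{L}\big)^{1-\vartheta}\log\frac1\varepsilon$
iterations, where $\vartheta=\log_{1+\sqrt2}2\approx0.786$. When $|\mu|$ and $\mu_p$ are small compared with $L$, this is polynomially better than the bound of Abbaszadehpeivasti, de Klerk and Zamani, and than any bound for a constant step length. We also prove a lower bound for all non-negative step lengths and for the best iterate. It matches the upper bound up to a power of $\log(2+L/|\mu|)$ whenever $\min\{|\mu|,L\}/\mu_p$ exceeds an absolute constant.

\medskip\noindent\textbf{Keywords} Weakly convex optimization $\cdot$ Gradient method $\cdot$ Polyak-\L ojasiewicz inequality $\cdot$ Silver step lengths $\cdot$ Lower complexity bounds
\end{abstract}

\section{Introduction}
Let $f:\R^n\to\R$ be differentiable and bounded below. This paper concerns the speed at which Algorithm \ref{Alg1} solves
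\begin{equation}\label{P}
f^\star:=\inf_{x\in\R^n}f(x).
\end{equation}
The step lengths are fixed before the run, but they need not be equal.

\begin{algorithm}[h]
\caption{Gradient method with fixed step lengths}\label{Alg1}
\begin{algorithmic}
\State Input: $x^1\in\R^n$ and $t_1,\dots,t_N\ge0$.
\State For $k=1,\dots,N$, compute $x^{k+1}=x^k-t_k\nabla f(x^k)$.
\end{algorithmic}
\end{algorithm}

For $-\infty<\mu\le0<L<\infty$, we write $f\in\F_{\mu,L}(\R^n)$ if both $\frac L2\|\cdot\|^2-f$ and $f-\frac\mu2\|\cdot\|^2$ are convex. The choice $\mu=0$ gives the $L$-smooth convex functions, and $\mu=-L$ gives all $L$-smooth functions. Linear convergence without convexity is usually derived from the following condition \cite{Polyak,Karimi}.

\begin{definition}
The function $f$ satisfies the P\L\ inequality on $X\subseteq\R^n$ with constant $\mu_p>0$ if
\begin{equation}\label{PL}
f(x)-f^\star\le\tfrac1{2\mu_p}\|\nabla f(x)\|^2\qquad\forall x\in X.
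\end{equation}
\end{definition}

We always assume $f(x^1)>f^\star$, so that $\mu_p\le L$, and we put $\kappa=L/\mu_p$. Using performance estimation \cite{DT}, Abbaszadehpeivasti, de Klerk and Zamani \cite{ADZ} bounded the progress of one step on three ranges of step lengths that cover $(0,\frac2L)$. Their best rate is attained in the middle range, for which the result reads as follows.

\begin{theorem}[{\cite[Theorem 3(ii)]{ADZ}}]\label{T.ADZ}
Let $f\in\F_{\mu,L}(\R^n)$ satisfy \eqref{PL} on $X=\{x:f(x)\le f(x^1)\}$. For $\frac1L\le t_1\le\frac{3}{\mu+L+\sqrt{\mu^2-L\mu+L^2}}$,
\[
\frac{f(x^2)-f^\star}{f(x^1)-f^\star}\le1+\frac{(Lt_1-2)(\mu t_1-2)\mu_pt_1}{(L+\mu-\mu_p)t_1-2}.
\]
\end{theorem}

For $L$-smooth functions the bounds of \cite{ADZ} have since been refined. Rubbens et al.\ \cite{RHT} strengthened the underlying inequalities, and Hong and Ling \cite{HL} analysed several equal steps jointly. Cortild and Ketels \cite{CK} showed that the exact factor is $\max\{1-\mu_pt,Lt-1\}^2$ for $Lt\in(0,1]\cup[2-\frac1\kappa,2)$. All these results need of the order of $\kappa\log\frac1\varepsilon$ iterations to reduce $f-f^\star$ by a factor $\varepsilon$. No analysis of a constant step length can change this order, because one of the quadratics $\frac{\mu_p}2x^2$ and $\frac L2x^2$ has a factor of at least $(\frac{\kappa-1}{\kappa+1})^2$ per step. For $\mu=-L$, the order is even optimal among first-order methods \cite{YFL}.

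For convex functions, unequal steps do help. Put
\[
\rho=1+\sqrt2,\qquad\vartheta=\log_\rho2\approx0.7864.
\]
The silver step lengths of Altschuler and Parrilo \cite{AP1,AP2} need $O(\kappa^\vartheta\log\frac1\varepsilon)$ iterations on strongly convex functions; see also \cite{GSW,ZJ}. Following Ma and Chen \cite{MC}, Ye and Liu \cite{YL,LY} proved that the silver exponent is optimal in the convex and strongly convex cases. Jeong and Hong \cite{JH} then removed the remaining subpolynomial loss for convex problems. The study of unequal steps under the P\L\ inequality is proposed in \cite{HL}.

We show that on $\F_{\mu,L}(\R^n)$ the answer is governed by the quantities
\begin{equation}\label{omega}
\omega=\frac{|\mu|}{L+|\mu|}\in[0,1),\qquad\nu=\omega+\frac1\kappa .
\end{equation}
Under the hypotheses of Theorem \ref{T.ADZ}, we prove a hierarchy of explicit rates whose lowest level is Theorem \ref{T.ADZ} itself. A suitable level gives the complexity $O(\kappa\nu^{1-\vartheta}\log\frac1\varepsilon)$. For example, if $|\mu|=\sqrt{L\mu_p}$, then $\kappa$ is replaced by $\kappa^{0.894}$, although the negative curvature is far larger than $\mu_p$. When $\omega\gg1/\kappa$, this complexity lies far above the lower bounds known for convex functions. We therefore construct non-convex P\L\ functions which show that it is optimal up to a logarithmic factor.

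Section \ref{S.up} contains the new rates and Section \ref{S.low} the lower bound. The last section lists what remains open.

\subsubsection*{Notation}
The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $d_Z$ is the distance to a set $Z$. We write $[a]_+=\max\{a,0\}$, and $\log$ is the natural logarithm. If $F+\frac\omega2\|\cdot\|^2$ is finite and convex, then $\partial F(z)$ means $\partial(F+\frac\omega2\|\cdot\|^2)(z)-\omega z$. Replacing $f$ by $(f-f^\star)/L$ and $t_k$ by $Lt_k$ changes neither the iterates nor $\kappa$ and $\omega$. In all proofs, lemmas and auxiliary definitions we therefore take $L=1$ and $f^\star=0$.

\section{Linear convergence under the P\L\ inequality with long steps}\label{S.up}
The curvature bounds enter through the interpolation inequality for $\F_{\mu,L}(\R^n)$.

\begin{theorem}[{\cite[Theorem 3.1]{RGP}}]
If $f\in\F_{\mu,L}(\R^n)$, $x,y\in\R^n$ and $e=\nabla f(y)-\nabla f(x)$, then
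\[
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|e\|^2+\tfrac{\mu L}{2(L-\mu)}\|y-x-\tfrac1Le\|^2 .
\]
\end{theorem}

With $L=1$, $x^+=x-\nabla f(x)$ and $f^+(x)=f(x)-\frac12\|\nabla f(x)\|^2$, this becomes
\begin{equation}\label{I}
f^+(y)-f^+(x)\ge\langle\nabla f(x),y^+-x^+\rangle-\tfrac\omega2\|y^+-x^+\|^2 .
\end{equation}
Let $b\ge0$, and let $x'=x^+-b\nabla f(x)$ be the result of a step of length $1+b$ from $x$. Multiplying \eqref{I} by $2b$ gives
\begin{equation}\label{M}
2b\big(f^+(y)-f^+(x)\big)\ge\|y^+-x'\|^2-(1+\omega b)\|y^+-x^+\|^2-b^2\|\nabla f(x)\|^2 .
\end{equation}
We look for lists of step lengths that act like one long proximal step.

\begin{definition}\label{D.prox}
Let $A\ge1$ and $\omega A<1$. A finite list of step lengths is \emph{$A$-proximal} if, for every $f\in\F_{\mu,1}(\R^n)$ and every starting point $x$, the last iterate $\bar x$ satisfies
\begin{equation}\label{prox}
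2A\big(f^+(y)-f^+(\bar x)\big)\ge(1-\omega A)\|y^+-\bar x^+\|^2-\|y^+-x\|^2+A^2\|\nabla f(\bar x)\|^2\qquad\forall y\in\R^n .
\end{equation}
\end{definition}

Let $\pi_0$ be the empty list and $A_0=1$, and define
\begin{equation}\label{rec}
\xi_k=1-\omega A_k,\quad r_k=\sqrt{1+\xi_k^2}-\xi_k,\quad A_{k+1}=\frac{A_k}{r_k},\quad\pi_{k+1}=(\pi_k,\,1+r_kA_k,\,\pi_k).
\end{equation}
The list $\pi_k$ has $2^k-1$ entries and does not depend on $\mu_p$. For $\omega=0$ it is the silver schedule of \cite{AP2}, and Definition \ref{D.prox} is then a variant of the composability properties in \cite{GSW,ZJ}. For $\omega>0$, the numbers $\omega A_k$ obey the recursion that \cite{AP1} uses for strongly convex functions, with $\omega$ in place of the inverse condition number.

\begin{lemma}\label{L.step}
Let $\pi$ be $A$-proximal and $b\ge0$. If the steps $(1+b,\pi)$ lead from $u$ to $\bar x$, then
\[
2(A-b+2\omega Ab)\big(f^+(u)-f^+(\bar x)\big)\ge(2+\omega b-\omega A)\big(A^2\|\nabla f(\bar x)\|^2-b^2\|\nabla f(u)\|^2\big).
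\]
\end{lemma}
\begin{proof}
Put $\Delta=f^+(u)-f^+(\bar x)$ and $E=A^2\|\nabla f(\bar x)\|^2-b^2\|\nabla f(u)\|^2$. The list $\pi$ starts at $u'=u^+-b\nabla f(u)$, so \eqref{prox} with $y=\bar x$ gives $\|\bar x^+-u'\|\ge A\|\nabla f(\bar x)\|$. Now \eqref{prox} with $y=u$, and \eqref{M} with $(x,y)=(u,\bar x)$, yield
\[
2A\Delta\ge(1-\omega A)\|u^+-\bar x^+\|^2+E,\qquad-2b\Delta\ge-(1+\omega b)\|u^+-\bar x^+\|^2+E .
\]
Add these with the multipliers $1+\omega b$ and $1-\omega A$.
\end{proof}

\begin{lemma}\label{L.prox}
For every $k\ge0$, we have $\omega A_k<1$ and $\pi_k$ is $A_k$-proximal.
\end{lemma}
\begin{proof}
For $k=0$, inequality \eqref{prox} is \eqref{I}. Assume the claim for $k$, drop the index $k$, and put $b=rA$. Then $0<r<1$ and $\xi=\frac{1-r^2}{2r}$. Substituting $\omega A=1-\xi$, we find
\[
1+\omega b=\tfrac{(1+r)^2}2,\qquad A-b+2\omega Ab=Ar(1+r),\qquad2+\omega b-\omega A=\tfrac{(1+r)(1+r^2)}{2r}.
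\]
The number $q=\frac\xi{1+\omega b}=\frac{1-r}{r(1+r)}$ is positive and satisfies
\[
A+qb=\tfrac{2A}{1+r},\qquad A+qb+qA=\tfrac Ar=A_{k+1},\qquad1-\omega A_{k+1}=q\xi>0 .
\]
Let the first copy of $\pi$ lead from $x$ to $u$, the middle step to $u'$, and the second copy to $\bar x$. Write $g=\nabla f(u)$ and $\bar g=\nabla f(\bar x)$. The induction hypothesis, \eqref{M} and Lemma \ref{L.step} give
\begin{align*}
2A\big(f^+(y)-f^+(u)\big)&\ge\xi\|y^+-u^+\|^2-\|y^+-x\|^2+A^2\|g\|^2,\\
2b\big(f^+(y)-f^+(u)\big)&\ge\|y^+-u'\|^2-(1+\omega b)\|y^+-u^+\|^2-b^2\|g\|^2,\\
2A\big(f^+(y)-f^+(\bar x)\big)&\ge\xi\|y^+-\bar x^+\|^2-\|y^+-u'\|^2+A^2\|\bar g\|^2,\\
2\big(f^+(u)-f^+(\bar x)\big)&\ge\tfrac{A(1+r^2)}{2r^2}\big(\|\bar g\|^2-r^2\|g\|^2\big).
\end{align*}
We add them with the multipliers $1$, $q$, $q$ and $\frac{2A}{1+r}$. The terms $f^+(u)$, $\|y^+-u^+\|^2$ and $\|y^+-u'\|^2$ cancel. The coefficient of $\|g\|^2$ is $A^2\big(1-qr^2-\frac{1+r^2}{1+r}\big)=0$, and that of $\|\bar g\|^2$ is $A^2\big(q+\frac{1+r^2}{r^2(1+r)}\big)=A^2/r^2$. What remains is \eqref{prox} for $A_{k+1}$.
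\end{proof}

We can now state the new rate. Long steps may leave the initial sublevel set, but the P\L\ inequality is still needed only on that set.

\begin{theorem}\label{T.up}
Let $f\in\F_{\mu,L}(\R^n)$ satisfy \eqref{PL} on $X=\{x:f(x)\le f(x^1)\}$. For integers $k,j\ge0$, put $a=\omega A_k$ and $\sigma=\frac{A_k}{\kappa+A_k-1}$. Let $r\in[0,1)$ satisfy $1-2r+ar(2-r)\ge0$. Run Algorithm \ref{Alg1} with $N=(j+1)2^k-1$ and
\[
(Lt_1,\dots,Lt_N)=(\pi_k,\ 1+rA_k,\ \pi_k,\ \dots,\ 1+rA_k,\ \pi_k),
\]
where $\pi_k$ occurs $j+1$ times. Then
\begin{equation}\label{rate}
\frac{f(x^{N+1})-f^\star}{f(x^1)-f^\star}\le\Big(1+\frac{A_k-1}\kappa\Big)^{-2}Q^{\,j},\qquad
Q=1-\frac{\sigma(1-r^2)(2-a+ar)}{1-r+2ar+\sigma(1-a)(1+r)} .
\end{equation}
\end{theorem}
\begin{proof}
Write $A=A_k$ and $\lambda=A-1$, and let
\[
V(x)=f(x)+\tfrac\lambda2\|\nabla f(x)\|^2=f^+(x)+\tfrac A2\|\nabla f(x)\|^2 .
\]
By \eqref{PL},
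\begin{equation}\label{V}
(1+\mu_p\lambda)f(x)\le V(x)\quad\text{and}\quad\sigma V(x)\le\tfrac A2\|\nabla f(x)\|^2\qquad\forall x\in X.
\end{equation}

First we show that the point $\bar x$ reached after the first copy of $\pi_k$ satisfies
\begin{equation}\label{first}
V(\bar x)\le\frac{f(x^1)}{1+\mu_p\lambda}.
\end{equation}
This is trivial for $k=0$, so let $\lambda>0$. By \eqref{prox} and the Cauchy-Schwarz inequality, for every $y$,
\[
V(\bar x)\le f(y)-\tfrac12\|\nabla f(y)\|^2+\tfrac1{2(1+\lambda)}\|y-x^1-\nabla f(y)\|^2\le f(y)+\tfrac1{2\lambda}\|y-x^1\|^2 .
\]
As in the proof of \cite[Theorem 2]{Karimi}, follow the flow $\dot y=-\nabla f(y)$ from $x^1$. It stays in $X$, so $\phi=\sqrt{f(y)}$ tends to zero, and $-\dot\phi\ge\sqrt{\mu_p/2}\,\|\dot y\|$ while $\phi>0$. Hence $\|y-x^1\|^2\le\frac2{\mu_p}(\phi(0)-\phi)^2$. Taking the point $y$ at which $\phi=\phi(0)/(1+\mu_p\lambda)$ gives \eqref{first}.

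Next, let the steps $(1+rA,\pi_k)$ lead from a point $u$ with $V(u)\le f(x^1)$ to a point $\bar u$. Put
\[
D=1-r+2ar>0,\qquad c_0=(1+r)\big(1-2r+ar(2-r)\big)\ge0,\qquad c_1=(1+r)(1-a)>0 .
\]
We have $c_0=D-r^2(2-a+ar)$ and $c_1=(2-a+ar)-D$. Thus Lemma \ref{L.step} with $b=rA$ reads
\[
D\big(V(u)-V(\bar u)\big)\ge\tfrac A2\big(c_0\|\nabla f(u)\|^2+c_1\|\nabla f(\bar u)\|^2\big).
\]
In particular $V(\bar u)\le V(u)\le f(x^1)$, so both points lie in $X$. By \eqref{V},
\[
V(\bar u)\le\frac{D-\sigma c_0}{D+\sigma c_1}\,V(u)=Q\,V(u),
\]
and $Q\ge0$ because $\sigma\le1$ and $c_0\le D$. Apply this $j$ times after \eqref{first}, and finish with the first inequality in \eqref{V}.
\end{proof}

For $k=0$, $j=1$ and $t_1=(1+r)/L$, the bound \eqref{rate} and the condition on $r$ are exactly those of Theorem \ref{T.ADZ}. For $j=0$, it equals the rate of one exact proximal point step of length $(A_k-1)/L$ under the P\L\ inequality \cite[Theorem 9]{CCSW}.

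As an illustration, let $\omega=10^{-3}$ and write the factor per step as $1-c/\kappa+O(\kappa^{-2})$. Theorem \ref{T.ADZ} gives $c\approx3$, and no constant step length has $c>4$. Theorem \ref{T.up} with $r=\frac12$ and $k=5$, where $A_5\approx78.8$, gives $c>6.2$. The next corollary chooses the level in general and shows that the gain is unbounded.

\begin{corollary}\label{C.up}
Under the hypotheses of Theorem \ref{T.up}, let $0<\varepsilon\le1/e$. Let $k$ be the least index with $\nu A_k\ge\frac12$, and take $r=0$ and $j=\lceil3\kappa\nu\log\frac1\varepsilon\rceil$. Then $f(x^{N+1})-f^\star\le\varepsilon(f(x^1)-f^\star)$ and
\[
N\le30\,\kappa\,\nu^{1-\vartheta}\log\tfrac1\varepsilon .
\]
\end{corollary}
\begin{proof}
While $\nu A_i<\frac12$, we have $\frac32\le A_{i+1}/A_i\le\rho$. Hence $k$ exists, $\sum_{i<k}\omega A_i\le\frac32$, and $A_k\le2/\nu$; for $k=0$ the last bound holds because $\nu<2$. Moreover,
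\[
\log(A_{i+1}/A_i)=\operatorname{arsinh}(1-\omega A_i)\ge\log\rho-\omega A_i .
\]
Therefore $\rho^k\le e^{3/2}A_k\le9/\nu$, and so $2^k\le6\nu^{-\vartheta}$. Since $r=0$ and $\kappa\nu\ge1$,
\[
Q=\frac{1-\sigma}{1+\sigma(1-a)}\le1-\sigma\le\Big(1+\frac{A_k}{\kappa}\Big)^{-1}\le\Big(1+\frac1{2\kappa\nu}\Big)^{-1}\le\exp\Big(-\frac1{3\kappa\nu}\Big).
\]
Thus $Q^j\le\varepsilon$. The bound on $N$ follows from $j+1\le5\kappa\nu\log\frac1\varepsilon$.
\end{proof}

\section{The P\L\ inequality: a lower bound for arbitrary step lengths}\label{S.low}
In this section we prove that the factor $\omega^{1-\vartheta}$ cannot be improved by more than a logarithmic term. This holds even if the P\L\ inequality is assumed everywhere and the best iterate is returned.

\begin{theorem}\label{T.low}
There is an absolute constant $C\ge1$ with the following property. Let $\mu<0$ and $\kappa\omega\ge C$. For all $N$ and all $t_1,\dots,t_N\ge0$, there exist $n$, a function $f\in\F_{\mu,L}(\R^n)$ satisfying \eqref{PL} on $\R^n$, and $x^1\in\R^n$ such that
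\[
\min_{1\le k\le N+1}\frac{f(x^k)-f^\star}{f(x^1)-f^\star}\ \ge\ \frac1{16}\exp\Big(-\frac{CN\log^{100}(16/\omega)}{\kappa\,\omega^{1-\vartheta}}\Big).
\]
\end{theorem}

The function is built from components that are activated one after another by selected long steps. This checkpoint technique is due to Ma and Chen \cite{MC}; for its formulation with components that couple adjacent coordinates, see the account in \cite[Section 2.1]{LY}. Lemma \ref{L.bend} adapts the circular-arc construction of Ye and Liu \cite{YL}, with a scale-dependent loss of a kind that also appears in \cite{JH}. Scanning the steps block by block follows \cite{LY}. The ingredients added here are the selection rule of Lemmas \ref{L.chain} and \ref{L.mass}, the non-convex component of Lemma \ref{L.hold}, and an assembly that satisfies the P\L\ inequality globally. The non-convex component passes a displacement on with a gain proportional to $|\mu|$, while it loses function value only at a rate proportional to $\mu_p$.

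We begin with the selection of the long steps. Put $p=1/\vartheta$, $b_k=[t_k-1]_+$, $w_\circ=e^{60}$, and
\[
T(w)=w^p\log^{100}w,\qquad R(w)=e^{30/\log w}\,T(w)\qquad(w\ge w_\circ).
\]
Note that $T\le R\le2T$ and that $\log T$ is increasing and concave.

\begin{definition}
For integers $0\le i<j$, the \emph{segment} $(i,j]=\{i+1,\dots,j\}$ has \emph{mass} and \emph{weight}
\[
s(i,j)=1+\sum_{i<k<j}t_k,\qquad w(i,j)=\sum_{i<k\le j}\big(w_\circ+b_k^{2/3}\big).
\]
It is \emph{admissible} if $s(i,j)\le T(w(i,j))$. A \emph{chain} is a list of indices $i_0<\dots<i_r$, $r\ge0$, such that all $b_{i_l}$ are positive and all segments $(i_{l-1},i_l]$ are admissible. Its \emph{amplitude} is
\[
b_{i_0}\prod_{l=1}^r\frac{b_{i_l}}{R(w(i_{l-1},i_l))}.
\]
\end{definition}

\begin{lemma}\label{L.chain}
If $i<j$ and $b_i,b_j>0$, then some chain from $i$ to $j$ has amplitude at least $b_ib_j/R(w(i,j))$.
\end{lemma}
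\begin{proof}
We first show that
\begin{equation}\label{star}
T(x+y)-T(x)-T(y)\ge\frac{R(x)R(y)}{R(x+y)}\qquad(x,y\ge w_\circ).
\end{equation}
Let $x\le y$ and $\lambda=x/(x+y)$. Since $(1+\log2/\log x)^{100}\ge e^{60/\log x}$, we have
\[
\frac{T(x)}{T(x+y)}\le\lambda^pe^{-60/\log x},\qquad\frac{T(y)}{T(x+y)}\le(1-\lambda)^p,\qquad\frac{R(x)R(y)}{R(x+y)T(x+y)}\le\lambda^p(1-\lambda)^p .
\]
So it suffices to prove $(1+\lambda^p)(1+(1-\lambda)^p)\le2$. Put $\lambda=\frac12-\tau$. The derivative of the left side with respect to $\tau$ has the sign of $(\frac12-\tau)^{1-p}-(\frac12+\tau)^{1-p}-2\tau$. This function is convex on $[0,\frac12)$ and vanishes at $0$, so it can change sign only from negative to positive. The maximum is therefore attained at $\tau=0$ or $\tau=\frac12$. Both values equal $2$, because $2^{-p}=\sqrt2-1$. This proves \eqref{star}.

Segments with one element are admissible. Partition $(i,j]$ into as few admissible segments as possible, with weights $w_1,\dots,w_r$. We may assume $r\ge2$. A union $U$ of two or more consecutive parts is not admissible. Its mass is at most the sum of the masses of its parts plus the sum of $b_k$ over its interior cut points. Hence
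\begin{equation}\label{cut}
\sum_{k\text{ interior cut point of }U}b_k\ >\ T\Big(\sum_{l\text{ part of }U}w_l\Big)-\sum_{l\text{ part of }U}T(w_l).
\end{equation}
In particular $b_k>0$ at every cut point, so the partition defines a chain.

We now use the greedy argument familiar from submodular optimization \cite{Edmonds}. Let $b_{(1)}\le\dots\le b_{(r-1)}$ be the values at the interior cut points, and delete the cut points in this order. If the $l$-th deletion joins segments of weights $x$ and $y$, put $d_l=T(x+y)-T(x)-T(y)>0$. Summing \eqref{cut} over the unions present after $l$ deletions gives
\[
b_{(1)}+\dots+b_{(l)}\ge d_1+\dots+d_l\qquad(1\le l<r).
\]
As $1/b_{(l)}$ is non-increasing, summation by parts yields $\sum_l(b_{(l)}-d_l)/b_{(l)}\ge0$. Thus the numbers $d_l/b_{(l)}$ have arithmetic mean at most one, and hence product at most one. By \eqref{star} and telescoping,
\[
\prod_{l<r}b_{(l)}\ge\prod_{l<r}d_l\ge\frac{R(w_1)\cdots R(w_r)}{R(w(i,j))},
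\]
which is the claim.
\end{proof}

The next lemma says that a short list of steps with a large sum contains a chain of large amplitude.

\begin{lemma}\label{L.mass}
There is an absolute constant $C_1\ge1$ with the following property. If $B\ge3$ and a set $I$ of consecutive indices contains no chain of amplitude at least $B$, then
\[
\sum_{k\in I}t_k\le C_1\big(B+|I|\,B^{1-\vartheta}\log^{100}B\big).
\]
\end{lemma}
\begin{proof}
Let $W$ be the weight of $I$, and let $K(\lambda)$ be the number of $k\in I$ with $b_k\ge\lambda$. Chains with one index show that $K(\lambda)=0$ for $\lambda\ge B$. Put $\psi(\lambda)=\lambda^\vartheta/\log^{100}\lambda$. Since $p>1$ and $\vartheta>\frac23$, there is an absolute constant $\lambda_0\ge3$ such that
\[
\psi(\lambda)\ge w_\circ\ \text{ and }\ T(\psi(\lambda))\le\frac\lambda4\quad(\lambda\ge\lambda_0),\qquad\int_{\lambda_0}^\infty\frac{d\lambda}{\lambda^{1/3}\psi(\lambda)}\le\frac12 .
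\]
Let $\lambda_0\le\lambda<B$ and $J=K(\lambda)-1$, and suppose that $J\ge W/\psi(\lambda)$. Join each two successive indices with $b_k\ge\lambda$ by a chain from Lemma \ref{L.chain}. By Jensen's inequality for $\log T$, the concatenated chain has amplitude at least
\[
\lambda\Big(\frac{\lambda}{2T(W/J)}\Big)^J\ge2^J\lambda .
\]
This is less than $B$. In every case, therefore,
\[
K(\lambda)\le1+\log_2(B/\lambda)+W/\psi(\lambda)\qquad(\lambda_0\le\lambda<B).
\]
For $\lambda<\lambda_0$ we use $K(\lambda)\le|I|$. It follows that
\[
W=w_\circ|I|+\tfrac23\int_0^B\lambda^{-1/3}K(\lambda)\,d\lambda\le(w_\circ+\lambda_0^{2/3})|I|+4B^{2/3}+\tfrac12W,
\]
so $W=O(|I|+B^{2/3})$. In the same way,
\[
\sum_{k\in I}t_k\le|I|+\int_0^BK(\lambda)\,d\lambda\le(1+\lambda_0)|I|+3B+5WB^{1-\vartheta}\log^{100}B .
\]
The lemma follows because $B^{5/3-\vartheta}\log^{100}B=O(B)$.
\end{proof}

We turn to the components. They are non-smooth, and their sum will be smoothed by a Moreau envelope. Each has an input variable $u$, an output variable $v$ and a private variable $y$.

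\begin{definition}\label{D.comp}
Let $(i,j]$ be a segment with $b_j>0$. A \emph{component with gain $\gamma>0$} consists of a weakly convex function $\Phi(u,v,y)\ge0$ on $\R^3$, a threshold $\ell\ge0$, and vectors $z^k$ and $g^k\in\partial\Phi(z^k)$, $i<k\le j$. The points $q^{i+1}=(1,0,0)$, $q^{k+1}=q^k-t_kg^k$ must satisfy $q^k=z^k+g^k$ for $i<k\le j$, and:
\begin{enumerate}[(a)]
\item $\Phi(u,0,0)=0$ for all $u\le0$;
\item $z^k_1\ge0$ and $z^k_2\le\ell$ for $i<k\le j$;
\item $q^{j+1}=(\bar u,\ell+\gamma,\bar y)$, where $\bar u\ge0$ and $\Phi(\bar u,v,\bar y)=0$ for all $v\ge\ell$.
\end{enumerate}
\end{definition}

\begin{lemma}[Bending component]\label{L.bend}
An admissible segment $(i,j]$ with $b_j>0$, mass $s$ and weight $w$ has a component with gain at least $b_j/R(w)$, in which $\Phi$ is convex and independent of $y$. Moreover, $\Phi$ has a zero $\hat z$ with $\hat z_1\ge0$ and $\hat z_2\le\ell$ such that $\|z^k-\hat z\|^2\le s\,\Phi(z^k)$ for $i<k\le j$.
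\end{lemma}
\begin{proof}
Put $\beta=6/\log w\le\frac1{10}$, $\alpha=w^{-1/2}\le\beta/2$ and $c=(\beta,-\beta)$. Let
\[
G=\{g\in\R^2:\|g-c\|\le1,\ g_1\ge\alpha,\ g_2\ge0\},\qquad h(z)=\max_{g\in G}\langle g,z\rangle .
\]
Every $g\in G$ has $g_1\le1+\beta$, $g_2\le1$ and $g_1+g_2\le\sqrt2$. Let $\Pi$ denote the projection onto $G$.

We construct a trajectory backwards from $\bar x^j=\bar g^j=(\alpha,1-2\beta)\in G$. For $k=j-1,\dots,i+1$, Brouwer's theorem gives $\bar g^k\in G$ with $\bar g^k=\Pi(\bar x^{k+1}+t_k\bar g^k)$. Put $\bar x^k=\bar x^{k+1}+t_k\bar g^k$. For $i<k\le j$, the vector $\bar z^k=\bar x^k-\bar g^k$ is normal to $G$ at $\bar g^k$, so $h(\bar z^k)=\langle\bar g^k,\bar z^k\rangle$.

With $s_k=1+t_k+\dots+t_{j-1}\le s$, we have $\bar x^k/s_k\in G$. Hence $s_kh(\bar z^k)\ge\langle\bar x^k,\bar z^k\rangle=h(\bar z^k)+\|\bar z^k\|^2$, which implies
\begin{equation}\label{growth}
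s\,h(\bar z^k)\ge\|\bar z^k\|^2 .
\end{equation}
In particular, $\bar g^k$ is a subgradient of $[h]_+$ at $\bar z^k$. Both coordinates of $\bar x^k$ are positive, so $\bar z^k_1\ge-2$. Also $\bar z^k_2\ge0$, for otherwise $(\bar g^k_1,\bar x^k_2)\in G$ would be closer to $\bar x^k$ than $\bar g^k$ is.

We claim that
\begin{equation}\label{height}
\bar x^{i+1}_2\le2e^{3/\beta}=2\sqrt w .
\end{equation}
Let $P_k=\bar x^k_1+\bar x^k_2$ and $\theta_k=\bar x^k_2/P_k\in[0,1]$. As $\bar x_2^k$ is non-increasing in $k$ and $\bar x^j_2<2$, the claim follows by telescoping once we show
\begin{equation}\label{turn}
\bar x^k_2/\bar x^{k+1}_2\le\exp\big(3(\theta_{k+1}-\theta_k)/\beta\big)\qquad\text{whenever }\bar x^k_2\ge2 .
\end{equation}
If $\bar g^k_2=0$, then the left side is one and $\theta_k\le\theta_{k+1}$. Let $\bar g^k_2>0$. The projection of $\bar x^k$ onto the disc $\|g-c\|\le1$ is $\tau\bar x^k+(1-\tau)c$, where $\tau=1/\|\bar x^k-c\|\le\frac12$. Its first coordinate is at least $\beta/2\ge\alpha$, and the constraint $g_2\ge0$ is inactive at $\bar g^k$. So this point is $\bar g^k$, and $\bar x^{k+1}=(1-\tau t_k)\bar x^k-(1-\tau)t_kc$. Consequently $P_{k+1}=(1-\tau t_k)P_k$, and
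\[
\theta_{k+1}-\theta_k=\frac{(1-\tau)\beta t_k}{P_{k+1}}\ge\frac{\beta t_k}{2P_{k+1}},\qquad
\frac{\bar x^k_2}{\bar x^{k+1}_2}\le\frac{P_k}{P_{k+1}}\le1+\frac{\sqrt2\,t_k}{P_{k+1}} .
\]
These two inequalities give \eqref{turn}.

Finally, let $\Lambda=\bar x^{i+1}_1+2w$ and $\ell=\bar x^{i+1}_2/\Lambda$, and define
\begin{gather*}
\Phi(u,v,y)=\Lambda^{-2}\big[h\big(\Lambda u-2w,\ \Lambda(\ell-v)\big)\big]_+,\qquad\hat z=(2w/\Lambda,\ell,0),\\
z^k=\hat z+\Lambda^{-1}(\bar z^k_1,-\bar z^k_2,0),\qquad g^k=\Lambda^{-1}(\bar g^k_1,-\bar g^k_2,0).
\end{gather*}
Then $g^k\in\partial\Phi(z^k)$ and $q^k=\hat z+\Lambda^{-1}(\bar x^k_1,-\bar x^k_2,0)=z^k+g^k$. For $u\le0$ and $v=0$, the value of $h$ is at most $-2w\alpha+2\sqrt w=0$ by \eqref{height}, which is (a). Property (b) follows from $\bar z^k_1\ge-2$ and $\bar z^k_2\ge0$. Since $z^j=\hat z$, we have $q^{j+1}=\hat z-b_jg^j$. From $b_j\le w^{3/2}$ we get $\bar u=(2w-\alpha b_j)/\Lambda\ge0$. For $u=\bar u$ and $v\ge\ell$, both arguments of $h$ are non-positive, so (c) holds with $\gamma=(1-2\beta)b_j/\Lambda$. By admissibility, $\Lambda\le(1+\beta)s+2w\le(1+2\beta)T(w)$. Therefore $\gamma\ge e^{-5\beta}b_j/T(w)=b_j/R(w)$. The last assertion is \eqref{growth}.
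\end{proof}

The second component is essentially the positive part of an indefinite quadratic. It does not require the segment to be admissible.

\begin{lemma}[Holding component]\label{L.hold}
Let $0<m\le\delta<1$. Let $(i,j]$ be a segment with $b_j>0$ and $mt_k\le\frac12$ for $i<k<j$, and put $\chi=e^{-2m\,s(i,j)}$. There is a component with gain at least $\delta b_j\chi/4$ such that:
\begin{enumerate}[i)]
\item $\Phi+\frac\delta2(u^2+v^2)$ is convex, and $\Phi(1,0,0)\le\delta/2$;
\item $\Phi(z)\le g_3^2/(2m)$ and $g_1^2+g_2^2\le(\delta/m)g_3^2$ for all $z\in\R^3$ and $g\in\partial\Phi(z)$;
\item $\Phi(z^k)\ge\frac38\delta\chi^2$ if $\delta b_j\ge2$ or $t_k+\dots+t_{j-1}\ge1/\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $y_0=\sqrt{\delta/m}$ and a number $v_0>0$ chosen below, let $\Phi=[\varphi]_+$, where
\[
\varphi(u,v,y)=\tfrac m2[y+y_0]_+^2-\tfrac\delta2(u-1)^2-\tfrac\delta2(v+v_0)^2 .
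\]
Properties (a) and i) are immediate. The subgradients of $\Phi$ are the vectors $\tau\nabla\varphi$, with $\tau=1$ if $\varphi>0$, $\tau\in[0,1]$ if $\varphi=0$, and $\tau=0$ if $\varphi<0$. Thus ii) follows from the identity
\[
\varphi=\tfrac1{2m}(\partial_y\varphi)^2-\tfrac1{2\delta}\big((\partial_u\varphi)^2+(\partial_v\varphi)^2\big).
\]

For $i<k\le j$, put
\[
Y_k=\frac1{1+m}\prod_{i<l<k}\Big(1-\frac{mt_l}{1+m}\Big),\qquad V_k=\frac{v_0}{1-\delta}\prod_{i<l<k}\Big(1+\frac{\delta t_l}{1-\delta}\Big),
\]
and let $z^k=(1,\ V_k-v_0,\ y_0Y_k-y_0)$ and $g^k=\nabla\varphi(z^k)=(0,-\delta V_k,my_0Y_k)$. By induction, $q^k=z^k+g^k$. The sequence $V_k$ is non-decreasing, $Y_k$ is non-increasing, and $Y_j\ge\chi$.

Let $\eta=\frac12$ if $\delta b_j\ge2$, and $\eta=1$ otherwise. Choose $v_0$ so that $V_j=\eta Y_j$. Then $\varphi(z^k)=\frac\delta2(Y_k^2-V_k^2)\ge0$, so $g^k\in\partial\Phi(z^k)$. Under either condition in iii) we have $V_k\le Y_j/2$, which proves iii).

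Take $\ell=Y_j-v_0$. Since $v_0\le V_k\le Y_j$, we have $\ell\ge0$, and (b) holds. The point $q^{j+1}=z^j-b_jg^j$ has $\bar u=1$ and $\bar y+y_0\le y_0Y_j$. Hence $\varphi(\bar u,v,\bar y)\le0$ for $v\ge\ell$. So (c) holds with $\gamma=(\eta(1+\delta b_j)-1)Y_j\ge\delta b_j\chi/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T.low}]
Put
\[
\delta=\frac\omega2,\qquad B=\frac8\delta,\qquad S=(2C_1+2)B,\qquad m=\frac{6\delta S+2}\kappa,\qquad N_0=\frac{B^\vartheta}{\log^{100}B}.
\]
The product $\delta S$ is an absolute constant. For $C$ large enough, the hypothesis $\kappa\omega\ge C$ therefore gives $mS\le\frac19$, and in particular $m\le\delta$. We construct a function $f_\iota$ for each $\iota\in\{0,1,2\}$ and then take the direct sum of the three.

\medskip\noindent\emph{Step 1: choice of the segments.}
Append a dummy step $t_{N+1}=2C_1B$. Cut $\{1,\dots,N+1\}$ into consecutive \emph{windows}, numbered $1,2,\dots$, closing each window as soon as the sum of its steps reaches $2C_1B$. Call a window \emph{abrupt} if its last index $k$ has $b_k\ge B$. The final window is abrupt. The steps of any window, leaving out the last one if the window is abrupt, add up to at most $S-1$.

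Fix $\iota$. In every abrupt window, select the chain that consists of its last index. In every other window whose number is congruent to $\iota$ modulo $3$, select one chain of amplitude at least $B$ if there is one. If there is none, Lemma \ref{L.mass} shows that the window has at least $N_0$ indices. This happens at most $N/N_0$ times.

The selected indices cut $(0,N+1]$ into segments, numbered $l=1,\dots,M$. A segment that ends at the first index of a selected chain receives the component of Lemma \ref{L.hold}. This is possible because its interior steps are at most $S$. The first segment is of this type. Every other segment joins two successive indices of a selected chain, has mass at most $S$, and receives the component of Lemma \ref{L.bend}.

\medskip\noindent\emph{Step 2: the function.}
Let $\Phi_l,\ell_l,\gamma_l$ belong to the $l$-th component. Put $D_1=1$, $o_1=0$, $D_{l+1}=\gamma_lD_l$ and $o_{l+1}=\ell_lD_l$. In the variables $u_1,\dots,u_{M+1},y_1,\dots,y_M$, define
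\[
F_l=D_l^2\,\Phi_l\Big(\frac{u_l-o_l}{D_l},\frac{u_{l+1}}{D_l},\frac{y_l}{D_l}\Big).
\]
Let $x^1$ have $u_1=1$ and all other coordinates zero. By (a), $F_l(x^1)=0$ for $l\ge2$. Let $H$ be the sum of the bending terms $F_l$. Its zero set $Z$ is closed and convex, and contains $x^1$. Define
\[
\tilde H=\max\{H,\ d_Z^2/S\},\qquad F=\tilde H+\sum_{l\text{ holding}}F_l,\qquad f_\iota(x)=\min_z\big\{F(z)+\tfrac12\|x-z\|^2\big\}.
\]
We have $F\ge0$, and $F(0)=0$ by (a). Thus $f_\iota^\star=0$ and $f_\iota(x^1)\le F(x^1)\le\delta/2$.

The function $\tilde H$ is convex, and each $u_l$ occurs in at most two holding terms. Hence $F+\frac\omega2\|\cdot\|^2$ is convex. The function $\frac12\|\cdot\|^2-f_\iota$ is a supremum of affine functions. Since $-\mu=\omega/(1-\omega)$, the function
\[
f_\iota(x)-\tfrac\mu2\|x\|^2=\min_z\big\{F(z)+\tfrac\omega2\|z\|^2+\tfrac1{2(1-\omega)}\|x-(1-\omega)z\|^2\big\}
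\]
is convex as well. So $f_\iota\in\F_{\mu,1}$. The minimization that defines $f_\iota$ is strongly convex. Therefore each $x$ can be written in exactly one way as $x=z+g$ with $g\in\partial F(z)$, and then
\begin{equation}\label{env}
\nabla f_\iota(x)=g,\qquad f_\iota(x)=F(z)+\tfrac12\|g\|^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the P\L\ inequality.}
Let $g=(g_u,g_y)\in\partial F(z)$. It is the sum of some $\tilde g\in\partial\tilde H(z)$ and subgradients of the holding terms. By convexity, $\tilde H(z)\le\|\tilde g\|\,d_Z(z)\le\|\tilde g\|(S\tilde H(z))^{1/2}$, so $\tilde H(z)\le S\|\tilde g\|^2$.

The function $\tilde H$ does not depend on the variables $y_l$, and each $y_l$ occurs only in $F_l$. By Lemma \ref{L.hold} ii), the values of the holding terms add up to at most $\|g_y\|^2/(2m)$. By the same lemma, the $u$-part of the sum of their subgradients has norm at most $\sqrt{2\delta/m}\,\|g_y\|$. Hence
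\[
\|\tilde g\|^2\le\big(\|g_u\|+\sqrt{2\delta/m}\,\|g_y\|\big)^2\le\frac{3\delta}m\|g\|^2 .
\]
With \eqref{env} and $m\le1$, we obtain for every $x$
\[
f_\iota(x)\le\Big(\frac{3\delta S}m+\frac1{2m}+\frac12\Big)\|\nabla f_\iota(x)\|^2\le\frac\kappa2\|\nabla f_\iota(x)\|^2 .
\]

\medskip\noindent\emph{Step 4: the iterates.}
We claim that, for $k$ in the $l$-th segment, the iterate $x^k$ has the following form, where $q^k$, $z^k$ and $g^k$ refer to the $l$-th component:
\begin{itemize}
\item $(u_{l'},y_{l'})=(o_{l'}+D_{l'}\bar u_{l'},\,D_{l'}\bar y_{l'})$ for $l'<l$;
\item $(u_l,u_{l+1},y_l)=(o_l,0,0)+D_lq^k$;
\item all other coordinates are zero.
\end{itemize}
This holds for $k=1$. Given such an $x^k$, let $\zeta^k$ be the same point with $z^k$ in place of $q^k$. At $\zeta^k$, the terms $F_{l'}$ with $l'<l$ vanish by (b) and (c), and those with $l'>l$ vanish by (a) and (b). As these terms are non-negative, each has the subgradient zero there.

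Moreover, $\tilde H(\zeta^k)=H(\zeta^k)$. In a holding segment both sides are zero. In a bending segment, replacing $z^k$ by $\hat z$ gives a point of $Z$ by the same reasoning, so $d_Z^2(\zeta^k)\le SH(\zeta^k)$ by Lemma \ref{L.bend}. Since $\tilde H\ge H$, it follows that $\partial H(\zeta^k)\subseteq\partial\tilde H(\zeta^k)$.

Thus $x^k-\zeta^k$, which equals $D_lg^k$ in the coordinates $(u_l,u_{l+1},y_l)$ and zero elsewhere, lies in $\partial F(\zeta^k)$. By \eqref{env} it is $\nabla f_\iota(x^k)$. So $x^{k+1}$ has the claimed form. At the end of the segment this uses (c), which gives $u_{l+1}=o_{l+1}+D_{l+1}$. We also obtain
\begin{equation}\label{value}
f_\iota(x^k)\ge D_l^2\,\Phi_l(z^k).
\end{equation}

\medskip\noindent\emph{Step 5: the values.}
Let the $l$-th segment be a holding segment that ends in window number $E$, and let $\chi_l$ be its factor from Lemma \ref{L.hold}. Let $J$ be the number of chains selected in earlier windows. For each of these chains, multiply the gain of the holding segment before it by the gains of its own segments. The product is at least $\delta B\chi/4=2\chi$, where $\chi$ is the factor of that holding segment. Each window contributes at most $S$ to the total mass of the holding segments. Therefore $D_l\chi_l\ge2^Je^{-2mSE}$.

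At least $(E-3)/3$ of the earlier windows have a number congruent to $\iota$. By Step 1, $E\le3J+3N/N_0+3$. Since $6mS\le\log2$, we conclude that
\begin{equation}\label{amp}
D_l\chi_l\ge\tfrac12e^{-6mSN/N_0}.
\end{equation}

Now let $k\le N+1$ lie in window number $E'$, and take $\iota\equiv E'+2\pmod3$. For this $\iota$, an index in window $E'$ or $E'+1$ is selected only if it is the last index of an abrupt window. Hence $k$ lies in a holding segment $(i,j]$. Either $b_j\ge B$, or $j$ lies beyond window $E'+1$, in which case $t_k+\dots+t_{j-1}\ge2C_1B$. In both cases Lemma \ref{L.hold} iii) applies, and \eqref{value} and \eqref{amp} give
\[
f_\iota(x^k)\ge\tfrac3{32}\,\delta\,e^{-12mSN/N_0}.
\]

Finally, let $f$ be the sum of $f_0$, $f_1$ and $f_2$ in separate variables. Then $f\in\F_{\mu,1}$, it satisfies \eqref{PL} everywhere, and Algorithm \ref{Alg1} acts on the three blocks independently. Since $f(x^1)\le\frac32\delta$, we have $f(x^k)/f(x^1)\ge\frac1{16}e^{-12mSN/N_0}$ for all $k\le N+1$. The quantity $mS/N_0$ is an absolute constant times $\kappa^{-1}\omega^{\vartheta-1}\log^{100}(16/\omega)$, which proves the theorem.
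\end{proof}

When $\kappa\omega<C$, the bound of Corollary \ref{C.up} has order $\kappa^\vartheta\log\frac1\varepsilon$. In this range a lower bound is supplied by strongly convex functions.

\begin{theorem}[{\cite[Theorem 1.1]{LY}}]\label{T.LY}
There are absolute constants $C_2,C_3,\kappa_0$ with the following property. For $\kappa\ge\kappa_0$ and all $t_1,\dots,t_N\ge0$, the supremum of $(f(x^{N+1})-f^\star)/(f(x^1)-f^\star)$ over all dimensions, starting points and $L$-smooth $\mu_p$-strongly convex functions is at least $\exp\big(-C_2N\kappa^{-\vartheta}e^{C_3\sqrt{\log\kappa}}\log\kappa\big)$.
\end{theorem}

Let $N^\star(\varepsilon)$ be the least $N$ for which some $t_1,\dots,t_N\ge0$ guarantee $f(x^{N+1})-f^\star\le\varepsilon(f(x^1)-f^\star)$ for all $n$, $f$ and $x^1$ as in Theorem \ref{T.ADZ}.

\begin{corollary}
Let $0<\varepsilon\le\frac1{256}$. There is an absolute constant $c>0$ such that, if $\kappa\omega\ge C$, then
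\[
\frac{c}{\log^{100}(16/\omega)}\ \le\ \frac{N^\star(\varepsilon)}{\kappa\,\nu^{1-\vartheta}\log(1/\varepsilon)}\ \le\ 30 .
\]
Moreover, $N^\star(\varepsilon)=\kappa^{1+o(1)}\nu^{1-\vartheta}\log\frac1\varepsilon$ as $\kappa\to\infty$, uniformly in $\mu\le0$ and $\varepsilon$.
\end{corollary}
\begin{proof}
The upper bounds are Corollary \ref{C.up}. If $\kappa\omega\ge C$, then $\nu\le2\omega$ and $1/\omega\le\kappa$. Both lower bounds then follow from Theorem \ref{T.low} and $\log\frac1{16\varepsilon}\ge\frac12\log\frac1\varepsilon$. If $\kappa\omega<C$, then $1\le\kappa\nu\le C+1$. Here Theorem \ref{T.LY} applies, since an $L$-smooth $\mu_p$-strongly convex function lies in $\F_{\mu,L}(\R^n)$ and satisfies \eqref{PL}.
\end{proof}

\section{Concluding remarks}
Under the P\L\ inequality, the minimum curvature affects only the constant in the complexity of a constant step length. For general fixed step lengths it determines the order, and we have found the exponents for all $\mu\le0$. The upper bounds carry over to the classes that are shown in \cite[Section 3]{ADZ} to satisfy the P\L\ inequality, such as functions with quadratic gradient growth.

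Our upper and lower bounds do not match up to a constant. We have not optimized the power of the logarithm in Theorem \ref{T.low}, and it would be interesting to know whether the techniques of \cite{JH} remove it. The lower bound uses a dimension proportional to $N$, and it does not cover negative, random or adaptive step lengths. Finally, when $|\mu|$ is comparable to $L$, Theorem \ref{T.up} brings no gain in order, and Theorem \ref{T.low} shows that none is possible.

\end{document}
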